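# LIMITS OF PERFECT NODE CLASSIFICATION: A PHASE TRANSITION AT SEPARATION 2√2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much graph noise can be offset by node features in worst-case transductive node classification. There are at most $K$ classes, and each node is wrongly connected to at most a fraction $p$ of each class. The features of each class lie in a Euclidean unit ball, and the unknown centers are at least $\Delta$ apart. The dimension is arbitrary and the training nodes are chosen adversarially. We study the threshold $p^*$ at which perfect recovery becomes impossible for every algorithm.

For $\Delta\le2$, the threshold is $(K-1)/K^2$, as it is without features. For fixed $2<\Delta<2\sqrt2$, it is at least $K^{1-8/\Delta^2-o(1)}$ but decays faster than every power of $1/\log K$. At $\Delta=2\sqrt2$, it equals $(s-1)/s^2$ with $s=1+\lfloor\log_2K\rfloor$. For $2\sqrt2<\Delta<4$ and large $K$, it is an explicit step function of $\Delta$ alone. We also treat classes of diameter at most one whose means are at least $\kappa$ apart. For large $K$, combining graph and features then improves on both sources exactly when $1<\kappa<2$. Throughout that interval, the threshold tends to zero as $K$ grows.

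## 1 INTRODUCTION

A node classifier can draw on both the edges of a graph and the features of its nodes. *Bounds on Perfect Node Classification* (Anonymous), which we call the source paper, studies their interaction through a convex program under deterministic assumptions. Its graph-only guarantee requires a misconnection rate of order $1/K$. Its joint guarantee is stated with no dependence on $K$.

This raises a question that does not depend on the program: how good must the features be before any method can tolerate more than order $1/K$, or a constant? We show that the answer is governed by how densely two packings of balls can overlap each other. The paper makes three contributions.

- **A phase transition.** For features in unit balls, a noise tolerance independent of $K$ is possible if and only if the center separation exceeds $2\sqrt2$. We find the exact threshold at $2\sqrt2$ for every $K$, and between $2\sqrt2$ and $4$ for large $K$. Every fixed separation above $2$ improves on $1/K$ by a power of $K$. Between $2$ and $2\sqrt2$, our upper and lower bounds do not match.
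- **A limit on synergy.** Suppose feature quality is measured by class diameters and distances between class means. Then a tolerance independent of $K$ is possible only if the features already determine the classes. We also show that the joint guarantee of the source paper fails as stated.
- **A geometric inequality.** Take two nonempty finite sets of centers, each $2\sqrt2$-separated. If every unit ball of each family meets at least $s$ balls of the other, there are at least $2^s$ balls in total. The hypercube attains this bound.

## 2 Related Work

**Convex clustering.** Features in unit balls determine the classes when the centers are more than $4$ apart (see Royer, 2017, Proposition 1). Dunlap & Mourrat (2024) show that sum-of-norms clustering can fail on two high-dimensional balls at separations approaching $2\sqrt2$. Their obstruction concerns one algorithm. Ours applies to all algorithms and requires many classes.

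**Graph clustering.** Our noise parameter is the maximum disagreement ratio of Jalali & Srebro (2012). They show that the correlation clustering objective can fail above $2/(K+5)$ for equal classes. Our communities are a special case of the $(\alpha,\beta)$-clusters of Mishra et al. (2007), who also bound their overlaps. Lemma B.1 is a sharp bound of that kind.

**Covariate-assisted graph clustering.** Sharp thresholds are known in random models (Deshpande et al., 2018; Dreveton et al., 2023). The closest deterministic work, besides the source paper, is Shahriari-Mehr et al. (2026). They certify graph-only recovery up to a rate of about $1/(K+4)$. For the squared loss, they certify feature-only recovery when the separation of the means exceeds $K$ class diameters. They also prove that a joint program enlarges the certified region. The tightness results for their single-source guarantees concern those particular programs.

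**Dense configurations.** Karthik & Manurangsi (2019) construct dense bipartite proximity graphs between separated sets, building on the locally dense codes of Dumer et al. (2003). We use that construction in Appendix A.3, and Theorem 3.2 limits all such constructions. Its proof combines the simplex bound of Rankin (1955), the comparison inequality of Slepian (1962), and the classical fact that the normal cones of a polytope cover all directions. Lim & McCann (2022) give related cardinality bounds under angle constraints.

## 3 Node Classification via Overlapping Packings

Suppose two labelings explain the same features. Each supplies a separated set of centers. If two classes, one from each labeling, share a node, their centers are within distance $2$. A clean graph will force each disputed class to meet many classes of the other labeling. This leads to the following object.

**Definition 3.1.** An *$(s,\Delta)$-pair* consists of nonempty finite sets $X,Y\subset\mathbb R^d$, for some $d$, and a simple bipartite graph $H$ between them, such that:

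- distinct points on the same side are at distance at least $\Delta$;
- every edge has length at most $2$;
- every vertex has degree at least $s$.

Its *size* is $\max(|X|,|Y|)$. It is *regular* if every degree equals $s$.

For $s\ge2$, put
$$\Delta_s=\sqrt{\frac{8s}{s-1}},\qquad \psi(s)=\frac{s-1}{s^2}.$$
The sequence $\Delta_s$ decreases from $\Delta_2=4$ to $2\sqrt2$, and $1/(s+2)\le\psi(s)<1/s$.

**Theorem 3.2.** *Let $s\ge2$ be an integer.*

1. *An $(s,\Delta)$-pair exists if and only if $\Delta<\Delta_s$.*
2. *The smallest $(s,2\sqrt2)$-pair has size $2^{s-1}$.*
3. *If $2<\Delta<2\sqrt2$, every $(s,\Delta)$-pair of size at most $K$ satisfies $s\le CK^{8/\Delta^2-1}(\ln K)^{3/2}$, where $C$ is an absolute constant.*

*The pairs in parts 1 and 2 can be chosen regular.*

*Proof.* See Appendix A. □

## 4 Perfect Recovery

We first state the assumptions, then define the best tolerance of any method, and finally bound it.

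### 4.1 Our Model

An input consists of a graph on a finite set $\mathcal V$, features $x_v\in\mathbb R^d$, and the labels of a training set. Class sizes are unrestricted.

#### 4.1.1 Graph

Let $A$ be the adjacency matrix, with $A_{vv}=1$, and write $\deg(v,T)=\sum_{u\in T}A_{uv}$. A nonempty set $T$ is a *$p$-community* if
$$\deg(v,T)\ge(1-p)|T|\quad(v\in T),\qquad \deg(v,T)\le p|T|\quad(v\notin T).$$

**Assumption 4.1 (Misconnection rate).** Every class is a $p$-community.

The homogeneity assumption of the source paper implies this with $p=p_{\max}$.

#### 4.1.2 Node-Specific Vectors

We consider two alternative assumptions.

**Assumption 4.2 (Separated balls).** There are centers $c_i$, pairwise at least $\Delta$ apart, such that $\|x_v-c_i\|\le1$ for every node $v$ of class $i$.

**Assumption 4.3 (Separated means).** The features of each class have diameter at most $1$, and the class means are pairwise at least $\kappa$ apart.

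For the loss $\frac12\|x_v-\theta\|^2$, the class diameter is the gradient variability $\rho$ of the source paper. Assumption 4.3 normalizes a given bound on $\rho$ to one.

### 4.2 The Recovery Threshold

A labeling $\mathcal V\to\{1,\dots,K\}$ is *admissible* if it agrees with the training labels, each nonempty class contains a training node, and the nonempty classes satisfy Assumptions 4.1 and 4.2. Define
$$p^*(K,\Delta)=\inf\{p:\text{ some input has two different admissible labelings}\}.$$
The infimum ranges over all graph sizes, dimensions and training sets. Define $p^\circ(K,\kappa)$ in the same way, with Assumption 4.3 in place of Assumption 4.2.

Below the threshold, exhaustive search recovers every label. Above it, no algorithm succeeds on all inputs. The graph-only threshold is $p^*(K,0)$.

### 4.3 Main Results

**Theorem 4.4.** *Let $K\ge2$.*

1. ***Graph-structure-only regime*** *($0\le\Delta\le2$). Here $p^*(K,\Delta)=\psi(K)$.*

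2. ***Subcritical regime*** *($2<\Delta<2\sqrt2$). For an absolute constant $c>0$,*
$$p^*(K,\Delta)\ge c\,K^{1-8/\Delta^2}(\ln K)^{-3/2}.$$
*For fixed $\Delta$ and $K\to\infty$, we have $p^*\le\exp\big(-(\ln K)^{2-\Delta^2/4-o(1)}\big)$. If also $\Delta<\sqrt6$, then $p^*\le K^{-c_\Delta}$ for some $c_\Delta>0$ and all large $K$.*

3. ***Critical regime*** *($\Delta=2\sqrt2$). Here*
$$p^*(K,2\sqrt2)=\psi\big(1+\lfloor\log_2K\rfloor\big).$$

4. ***Supercritical regime*** *($\Delta_{s+1}\le\Delta<\Delta_s$ for an integer $s\ge2$). Here $p^*(K,\Delta)\ge\psi(s)$, with equality for all $K\ge K_0(\Delta)$. Moreover, uniformly for $8<\Delta^2\le12$ and $K\ge6$,*
$$p^*(K,\Delta)=\Theta\big(\max\{\Delta^2-8,\ 1/\ln K\}\big).$$

*Proof.* See Appendix B. □

Thus, for large $K$, the threshold is $1/4$ on $[\sqrt{12},4)$, then $2/9$ on $[\sqrt{32/3},\sqrt{12})$, and so on. The steps accumulate at $2\sqrt2$.

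**Theorem 4.5.** *Let $K\ge2$.*

1. ***Graph-structure-only regime*** *($0\le\kappa\le1$). Here $p^\circ(K,\kappa)=\psi(K)$.*

2. ***Synergistic regime*** *($1<\kappa<2$). There is $\eta=\eta(\kappa)>0$ with $p^\circ(K,\kappa)\ge\frac14K^{\eta-1}$. If $K\ge2^{2/(2-\kappa)}$, then $p^\circ(K,\kappa)\le1/\log_2K$.*

3. ***Node-information-only regime*** *($\kappa\ge2$). At most one partition satisfies Assumption 4.3, whatever the graph.*

*Proof.* See Appendix C. □

The examples behind all the upper bounds have classes of equal size, and their two labelings disagree on every test node. Hence every algorithm, even a randomized one, has expected test accuracy at most $1/2$ for one of the two.

## 5 Complexity Analysis and Algorithmic Solutions

Away from its jumps, the step function is attained in polynomial time.

**Theorem 5.1.** *Fix an integer $s\ge2$ and $\Delta>\Delta_{s+1}$. Given $p<\psi(s)$ and an $n$-node input with an admissible labeling under Assumption 4.2, that labeling can be found in $d\,n^{O(1)}$ arithmetic operations. The exponent depends only on $s$ and $\Delta$.*

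*Proof.* See Appendix D. □

We make no efficiency claim for $\Delta\le2\sqrt2$.

## 6 Case Study: The Joint Guarantee of the Source Paper

In the notation of the source paper, its condition (13) with $\gamma=0$ reads
$$\mu\ell\rho/n_i+(a+2)p_{\max}\le1.\tag{1}$$
We show that (1) is insufficient for every fixed value of the certificate parameter $a$.

Take the graph of Lemma B.3 with $H=K_{K,K}$. Its nodes form cells $(i,j)$ of a $K\times K$ grid. The row partition and the column partition both have class size $K^2$, and all their misconnection rates equal $\psi(K)$. With $\delta=1/K^2$, both have $p_{\max}=1/K$.

Let $\Theta$ be the probability simplex in $\mathbb R^K$, and give each node of cell $(i,j)$ the loss $-\theta_i-2\theta_j$. Row $i$ has mean loss $-\theta_i-2/K$, and column $j$ has mean loss $-2\theta_j-1/K$. In both partitions the centroids are the vertices of $\Theta$. Both satisfy the source paper's feature assumptions with $R=1/3$, $\ell=\sqrt2$ and $\rho=2\sqrt2$.

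For $\mu=K^2/8$ and $K\ge2(a+2)$, condition (1) therefore holds for two different partitions of the same input. Their graph terms are equal, and the columns have strictly smaller loss. The ideal solution for the rows is therefore not a minimizer. The gap in that paper's argument is that its inequality (53) involves $\mu R$, which is absent from its condition (13). This example does not address the different, node-wise separability assumption of Shahriari-Mehr et al. (2026).

**Conclusion.** In the worst case, features in unit balls begin to help at separation $2$ and remove the dependence on the number of classes beyond $2\sqrt2$. We have not determined the exact order of $p^*$ between these values, or of $p^\circ$ for $1<\kappa<2$.

## REFERENCES

Anonymous. Bounds on perfect node classification: A convex graph clustering perspective. Manuscript under review.

M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, and S.-H. Teng. Finding endogenously formed communities. *SODA*, 2013.

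Y. Deshpande, S. Sen, A. Montanari, and E. Mossel. Contextual stochastic block models. *NeurIPS*, 2018.

M. Dreveton, F. Fernandes, and D. Figueiredo. Exact recovery and Bregman hard clustering of node-attributed stochastic block model. *NeurIPS*, 2023.

I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Transactions on Information Theory*, 49(1), 2003.

A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. *JMLR*, 25, 2024.

A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. *Journal of Number Theory*, 61, 1996.

A. Jalali and N. Srebro. Clustering using max-norm constrained optimization. arXiv:1202.5598, 2012.

Karthik C. S. and P. Manurangsi. On closest pair in Euclidean metric: Monochromatic is as hard as bichromatic. *ITCS*, 2019.

T. Lim and R. J. McCann. On the cardinality of sets in $\mathbb R^d$ obeying a slightly obtuse angle bound. *SIAM Journal on Discrete Mathematics*, 36(2), 2022.

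N. Mishra, R. Schreiber, I. Stanton, and R. E. Tarjan. Clustering social networks. *WAW*, 2007.

R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proceedings of the Glasgow Mathematical Association*, 2, 1955.

M. Royer. Adaptive clustering through semidefinite programming. arXiv:1705.06615, 2017.

F. Shahriari-Mehr, J. Aliakbari, A. Graell i Amat, and A. Panahi. When graph structure provably helps classification: Non-asymptotic recovery guarantees. arXiv:2508.20231, 2026 version.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41, 1962.

## A PROOF OF THEOREM 3.2

### A.1 Proof Overview

In any direction, some vertex of a finite pair is highest. A vertex with many separated neighbors is unlikely to be highest in a random direction, so there must be many vertices. We first make this precise and then give the constructions.

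We use Slepian's inequality in the following form. If $\xi$ and $\xi'$ are centered Gaussian vectors with unit variances and $\mathbb E\xi_j\xi_k\le\mathbb E\xi'_j\xi'_k$ for all $j,k$, then $\Pr(\max_j\xi_j\le0)\le\Pr(\max_j\xi'_j\le0)$.

### A.2 Necessary Conditions

**Step 1: Angles.** Let $\Delta>2$. At each vertex $z$, fix $s$ neighbors $z+w_1,\dots,z+w_s$. Since $\|w_j\|\le2$ and $\|w_j-w_k\|\ge\Delta$, no $w_j$ vanishes. Put $u_j=w_j/\|w_j\|$.

The function $(a^2+b^2-\Delta^2)/(2ab)$ increases in each variable on $(0,2]^2$, because its derivative in $a$ is $(a^2-b^2+\Delta^2)/(2a^2b)>0$. The law of cosines gives
$$\langle u_j,u_k\rangle\le\tau:=1-\Delta^2/8\qquad(j\ne k).\tag{2}$$

**Step 2: An extreme vertex.** If $\Delta\ge\Delta_s$, then $\tau\le-1/(s-1)$. Thus $\|\sum_ju_j\|^2\le s+s(s-1)\tau\le0$ at every vertex. At a vertex $z$ of maximum norm, however, $\|z+w_j\|\le\|z\|$ implies $\langle z,u_j\rangle<0$ for all $j$. This is a contradiction, so $\Delta<\Delta_s$.

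**Step 3: A random direction.** Let $2<\Delta\le2\sqrt2$, so that $0\le\tau<1/2$. Put $\alpha=\tau/(1-\tau)=8/\Delta^2-1$, and let $Z$ be a standard Gaussian vector.

Compare $\xi_j=\langle Z,u_j\rangle$ with $\xi'_j=\sqrt{1-\tau}\,g_j-\sqrt\tau\,g_0$, where $g_0,\dots,g_s$ are independent standard normals. Let $\Phi$ be their distribution function. By (2) and Slepian's inequality, any given vertex maximizes $\langle Z,\cdot\rangle$ over $X\cup Y$ with probability at most $\mathbb E[\Phi(\sqrt\alpha\,g_0)^s]$. Some vertex is always a maximizer, so
$$(|X|+|Y|)\;\mathbb E\big[\Phi(\sqrt\alpha\,g_0)^s\big]\ge1.\tag{3}$$
At $\Delta=2\sqrt2$ we have $\alpha=0$, and (3) becomes $|X|+|Y|\ge2^s$.

**Step 4: The power law.** Suppose the size is at most $K$, and put $u=\sqrt{2\ln(2K)}$. Since $\Pr(g_0>u)\le1/(4K)$, inequality (3) gives $\Phi(\sqrt\alpha\,u)^s\ge1/(4K)$. Hence $s(1-\Phi(\sqrt\alpha\,u))\le\ln(4K)$. The standard bound $1-\Phi(y)\ge e^{-y^2/2}/(\sqrt{2\pi}(1+y))$ for $y\ge0$ now yields
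$$s\le\sqrt{2\pi}\,(1+u)(2K)^\alpha\ln(4K).$$
This proves part 3.

### A.3 Constructions

All the pairs below are regular.

**Complete pair.** Take $X=\{\sqrt2e_i\}_{i\le K}$ and $Y=\{\sqrt2e_{K+i}\}_{i\le K}$, with all edges between them. This is a $(K,2)$-pair of size $K$.

**Cube.** The two parity classes of $\{-1,1\}^s$, with the cube edges, form an $(s,2\sqrt2)$-pair of size $2^{s-1}$. This completes part 2.

**Torus.** Let $N\ge3$, and put $\omega=e^{2\pi\mathrm i/N}$, $h=|1-\omega|$ and $\zeta=1+(\omega-1)/(2s)$. For $a\in\mathbb Z_N^s$, write $\Psi(a)=(\omega^{a_j})_j\in\mathbb C^s$. Set
$$X=\Big\{\zeta\Psi(a):\sum_ja_j=0\Big\},\qquad Y=\Big\{\bar\zeta\Psi(b):\sum_jb_j=1\Big\}.$$
Join $a$ to $b=a+e_k$ for $k=1,\dots,s$.

For such an edge, let $x=(\Psi(a)+\Psi(b))/2$. The $j$th coordinates of both $x-\zeta\Psi(a)$ and $x-\bar\zeta\Psi(b)$ have modulus $\frac h2|\mathbf 1_{j=k}-1/s|$. The edge therefore has length at most $h\sqrt{1-1/s}$.

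Two indices on the same side differ in at least two coordinates. Their points have squared distance at least $2h^2|\zeta|^2$, where
$$|\zeta|^2=1-\frac{h^2}{2s}\Big(1-\frac1{2s}\Big)\ge1-\frac{h^2}{2s}.$$
After rescaling, we obtain an $(s,\Delta)$-pair of size $N^{s-1}$ whenever
$$\Delta^2\le\frac{8s-4h^2}{s-1}.\tag{4}$$
Since $h\to0$ as $N\to\infty$, this completes part 1. □

**Codes.** The last construction, needed for Theorem 4.4, is the averaging argument of Dumer et al. (2003). Let $D=\Delta^2/4\in(1,2)$. Suppose a linear code in $\mathbb F_q^N$ has codimension at most $r$ and distance at least $Dw$. Some coset contains
$$s\ge\binom Nw(q-1)^wq^{-r}\ge\Big(\frac{N(q-1)}{w\,q^{r/w}}\Big)^w\tag{5}$$
words of weight $w$. Use the code and this coset as the two sides, and join words at Hamming distance $w$. Encode each symbol by a standard basis vector of $\mathbb R^q$, scaled by $\sqrt{2/w}$. The result is a regular $(s,\Delta)$-pair of size at most $q^N$.

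## B PROOF OF THEOREM 4.4

### B.1 Proof Overview

The lemmas in Appendix B.3 give two implications for each integer $s\ge2$:

- If no $(s+1,\Delta)$-pair has size at most $K$, then $p^*\ge\psi(s)$.
- If some regular $(s,\Delta)$-pair has size at most $K$, then $p^*\le\psi(s)$.

### B.2 Combining Conditions

**Case 1: $\Delta\le2$.** No pair of size at most $K$ has degree $K+1$. The complete pair has degree $K$.

**Case 2: $2<\Delta<2\sqrt2$.** The lower bound follows from Theorem 3.2(3).

For the first upper bound, let $q$ be the largest power of two with $q^q\le K$, so that $q=(\ln K)^{1-o(1)}$. Put $w=\lfloor q^{2-D}/4\rfloor$. A Reed–Solomon code of length $q$ and distance $\lceil Dw\rceil$ has codimension at most $Dw$. By (5), $s\ge2^w$. Hence $p^*\le2^{-w}$, as required.

For the second, we use the curves of Garcia & Stichtenoth (1996). For each prime power $\ell$ and each $k\ge1$, there is a curve over $\mathbb F_{\ell^2}$ with genus at most $\ell^k$ and at least $N=(\ell-1)\ell^k$ rational points. For each integer $1\le d_0\le N$, it gives an algebraic-geometry code of length $N$, distance at least $d_0$, and codimension at most $d_0-1+\ell^k$.

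If $\Delta<\sqrt6$, fix an integer $M$ with $2D+2/M<3$. Take $w=M\ell^k$ and $d_0=\lceil Dw\rceil$. For a sufficiently large fixed $\ell$, we have $d_0\le N$, and (5) gives
$$s\ge\Big(\frac{(\ell-1)(\ell^2-1)}{M\ell^{2D+2/M}}\Big)^w\ge2^w.$$
The largest $k$ with $\ell^{2N}\le K$ has $w=\Omega_\Delta(\ln K)$. Hence $p^*\le K^{-c_\Delta}$.

**Case 3: $\Delta=2\sqrt2$.** By Theorem 3.2(2), the largest possible degree is $1+\lfloor\log_2K\rfloor$, and a cube attains it.

**Case 4: $\Delta_{s+1}\le\Delta<\Delta_s$.** Theorem 3.2(1) excludes degree $s+1$ and supplies a regular pair of degree $s$.

For the uniform estimate, put $u=\min\{\log_6K,\ 4/(\Delta^2-8)\}\ge1$. The torus with $N=6$ has $h=1$. With degree $1+\lfloor u\rfloor$, it satisfies (4) and has size at most $K$. Thus $p^*\le1/u$.

Conversely, parts 1 and 2 of Theorem 3.2 bound the minimum degree of any pair of size at most $K$ by $1+\min\{8/(\Delta^2-8),\log_2K\}\le4u$. Thus $p^*\ge\psi(\lfloor4u\rfloor)\ge1/(6u)$. □

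### B.3 Lemmas

**Lemma B.1 (Overlap).** *Let $s\ge2$ be real and $p<\psi(s)$. Distinct $p$-communities $S,T$ satisfy $|S\cap T|<\min(|S|,|T|)/s$.*

*Proof.* Assume that $|S|\ge|T|$ and that $I=S\cap T$ is nonempty. Then $S\setminus I$ is nonempty. Put $a=|I|/|S|$ and $b=|I|/|T|$, so that $a\le b$.

Since $T$ is a $p$-community, there are at most $p|T||S\setminus I|$ edges between $I$ and $S\setminus I$. Since $S$ is one, there are at most $p|S|\min(|I|,|S\setminus I|)$ non-edges between them. Adding and dividing by $|I||S\setminus I|$ gives
$$1\le p\Big(\frac1b+\frac1{\max(a,1-a)}\Big).$$
If $b\ge1/2$, the bracket is at most $4\le1/\psi(s)$. If $1/s\le b<1/2$, it is at most $1/(b(1-b))\le1/\psi(s)$. Both cases contradict $p<\psi(s)$. □

**Lemma B.2 (From ambiguity to a pair).** *Let $s\ge2$ be an integer. Two different admissible labelings with $p<\psi(s)$ yield an $(s+1,\Delta)$-pair of size at most $K$.*

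*Proof.* Every class contains a training node, so the two partitions differ. Delete their common classes. By Lemma B.1, each remaining class meets more than $s$ remaining classes of the other partition. Join the centers of classes that meet. These edges have length at most $2$. □

**Lemma B.3 (From a pair to ambiguity).** *Let $s\ge2$. A regular $(s,\Delta)$-pair of size at most $K$ yields an input with two admissible labelings at $p=\psi(s)$. All classes have size $s^2$, a fraction $1/s$ of each class is in the training set, and the labelings differ on every test node.*

*Proof.* The nodes are the pairs $(e,t)$, where $e$ is an edge of $H$ and $t\in\{1,\dots,s\}$. The feature of $(e,t)$ is the midpoint of $e$. Join $(e,t)$ and $(e',t')$ if $e=e'$, or if $e$ and $e'$ share an endpoint and $t\ne t'$.

For a vertex $z$ of $H$, let $\mathcal C_z=\{(e,t):z\in e\}$. This set has $s^2$ nodes, whose features are within distance $1$ of $z$. Each member is non-adjacent to exactly $s-1$ other members. If $z\notin e$, at most one edge at $z$ meets $e$, because $H$ is simple and bipartite. Then $(e,t)$ has either $0$ or $s-1$ neighbors in $\mathcal C_z$. So $\mathcal C_z$ is a $\psi(s)$-community.

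Both $\{\mathcal C_z\}_{z\in X}$ and $\{\mathcal C_z\}_{z\in Y}$ are partitions. Since $H$ is regular and bipartite, it has a perfect matching. Give label $i$ to both classes at the ends of the $i$th matching edge. The two labelings agree at $(e,t)$ exactly when $e$ is in the matching. Use these nodes for training. □

Replacing every node by $m$ mutually adjacent copies preserves all rates, so the ambiguity persists for arbitrarily large classes.

## C PROOF OF THEOREM 4.5

**Step 1: Examples.** Lemma B.1 gives $p^\circ\ge\psi(K)$ without using features. Apply Lemma B.3 to the complete pair. The class diameters and the distances between class means all equal $1$. This proves part 1.

For the cube, the class at $z$ has features $z-z_ke_k$, diameter $\sqrt2$ and mean $(1-1/s)z$. After rescaling to diameter $1$, the means on each side are at least $2(1-1/s)$ apart. Taking $s=1+\lfloor\log_2K\rfloor\ge2/(2-\kappa)$ proves the upper bound in part 2.

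**Step 2: Variance bounds.** Take two partitions satisfying Assumption 4.3, with means $c_i$ and $c'_j$. Let $I$ and $J$ be the two classes of a uniformly random node, and let $x_{IJ}$ be the mean feature of their intersection.

Let $b$ be the probability that two conditionally independent copies of $J$, given $I$, differ. Define $b'$ with $I$ and $J$ exchanged. Variance is half the expected squared distance between independent copies, so
$$\mathbb E\|x_{IJ}-c_I\|^2\le b/2,\qquad \mathbb E\|x_{IJ}-c'_J\|^2\le b'/2.$$
Put $E=\mathbb E\|c_I-c'_J\|^2$, $m=\mathbb E[c_I-c'_J\mid I]$ and $m'=\mathbb E[c'_J-c_I\mid J]$. Since $m=\mathbb E[x_{IJ}-c'_J\mid I]$, we get
$$E\le b+b'\le2,\qquad \mathbb E\|m\|^2\le1/2.\tag{6}$$
Conditioning on $I$ or on $J$, and using the separation of the means, gives
$$E\ge\mathbb E\|m\|^2+\kappa^2b/2,\qquad E\ge\mathbb E\|m'\|^2+\kappa^2b'/2.\tag{7}$$

**Step 3: The case $\kappa\ge2$.** Add the inequalities in (7) and use $E\le b+b'$. This forces $m=m'=0$. Hence $E=\mathbb E\langle c_I,m\rangle+\mathbb E\langle c'_J,m'\rangle=0$. By (7), $b=b'=0$, so the partitions coincide. This proves part 3.

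**Step 4: The case $1<\kappa<2$.** Fix an integer $t>3/(\kappa^2-1)$, and put
$$\eta=\frac1t\Big(1-\frac{1+3/t}{\kappa^2}\Big)\in(0,1),\qquad s=2K^{1-\eta}.$$
Suppose two different labelings are admissible with $p<\psi(s)$. Delete their common classes and use the notation of Step 2 on the remaining nodes. Write $\mathsf H$ for entropy in bits. Lemma B.1 gives $\mathsf H(I\mid J)>\log_2s$.

Let $W=(J_1,\dots,J_t)$ consist of conditionally independent copies of $J$ given $I$. The mutual information between $I$ and $W$ is at most $t$ times that between $I$ and $J$. Therefore
$$\mathsf H(I\mid W)\ge t\,\mathsf H(I\mid J)-(t-1)\mathsf H(I)>t+(1-t\eta)\log_2K.\tag{8}$$

Let $\tilde I$ be a conditionally independent copy of $I$ given $W$. Conditional expectation minimizes mean squared error, so (6) gives
$$\begin{aligned}\frac{\kappa^2}2\Pr(I\ne\tilde I)&\le\mathbb E\big\|c_I-\mathbb E[c_I\mid W]\big\|^2\le\mathbb E\Big\|c_I-\frac1t\sum_kc'_{J_k}\Big\|^2\\&=\Big(1-\frac1t\Big)\mathbb E\|m\|^2+\frac Et\le\frac{1+3/t}2.\end{aligned}$$
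Thus $\Pr(I\ne\tilde I)\le1-t\eta$. Fano's inequality gives $\mathsf H(I\mid W)\le1+(1-t\eta)\log_2K$, which contradicts (8). Hence $p^\circ\ge\psi(s)\ge1/(2s)=\frac14K^{\eta-1}$. □

## D PROOF OF THEOREM 5.1

We combine Maurey's sampling argument with a sample-and-correct step like that of Balcan et al. (2013). Since $\Delta>\Delta_{s+1}$, we can fix an integer $t\ge8\ln(4s)$ such that
$$(2+t^{-1/2})^2<\frac{s\Delta^2}{2(s+1)}.\tag{9}$$
A *candidate ball* has radius $1+t^{-1/2}$ and is centered at the average of $t$ features, with repetition allowed. There are at most $n^t$ candidate balls.

**Step 1: Every class lies in a candidate ball.** Project the class center onto the convex hull of the class features. The projection $\tilde c$ is still within distance $1$ of all of them. Sample $t$ of these features independently from a distribution with mean $\tilde c$. Their average has expected squared distance at most $1/t$ from $\tilde c$, so some outcome gives the required ball.

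**Step 2: Every $p$-community inside a candidate ball is a class.** Any $s+1$ centers have mean squared distance at least $s\Delta^2/(2(s+1))$ from any point. By (9), a candidate ball meets at most $s$ classes. A $p$-community inside it therefore has at least a fraction $1/s$ of its nodes in one class. By Lemma B.1, it equals that class.

**Step 3: Finding a class.** For each candidate ball, let $B$ be the set of unassigned nodes whose features lie in it. For each $t$-tuple $Q$ of nodes, form
$$T_0=\{v\in B:v\text{ is adjacent to more than half of }Q\},\qquad T=\{v\in B:\deg(v,T_0)>|T_0|/2\}.$$
If $T$ is a $p$-community of the original graph, assign it the label of a training node in it and restart. By Step 2, every assignment is correct.

To see that the search makes progress, let $\mathcal C$ be a largest unassigned class and take a candidate ball containing it. Then $|B|\le s|\mathcal C|$. Draw the entries of $Q$ independently and uniformly from $\mathcal C$. Since $p<1/4$, Hoeffding's inequality shows that each node of $B$ is misplaced by $T_0$ with probability at most $e^{-t/8}\le1/(4s)$. Some $Q$ therefore gives $|T_0\triangle\mathcal C|\le|\mathcal C|/4$.

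The sum $\sum_{u\in\mathcal C}(2A_{uv}-1)$ exceeds $|\mathcal C|/2$ for $v\in\mathcal C$ and is below $-|\mathcal C|/2$ otherwise. Replacing $\mathcal C$ by $T_0$ in the summation cannot change its sign, so $T=\mathcal C$. At most $n$ rounds are needed, for a total of $d\,n^{2t+O(1)}$ operations. □
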